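# Bivariate Density Estimation with Truncated and Censored Data: The Information in the Covariates of Censored Subjects

Claude

*Autonomous unpublished manuscript*

The product-limit kernel estimator of the joint density of a lifetime $Y$ and a covariate $X$ ignores the covariates of censored subjects. We determine what this costs under left truncation and right censoring. The entry and censoring times are independent of $(Y,X)$, their law is unknown, and exposure and censoring are spread evenly over the age range. Suppose that $n$ subjects yield about $m$ deaths, that $X$ has dimension $d$, and that the density is $\beta$-Hölder and bounded away from zero on a box. At an interior point, the minimax mean squared error has order $m^{-2\beta/(2\beta+d+1)}$ without these covariates, and order
$$m^{-2\beta/(2\beta+1)}+\min\{m^{-2\beta/(2\beta+d+1)},\,n^{-2\beta/(2\beta+d+3)}\}$$
with them. Under sufficiently short follow-up, the joint density can therefore be estimated at the univariate rate in the number of deaths. Without truncation, the two risks have the same order for every censoring law. We also find the exact local asymptotic minimax risk for the kernel-smoothed density and, as follow-up shrinks, for the distribution function. For the marginal law of $Y$, it is Greenwood's variance with the hazard replaced by the harmonic mean of the conditional hazards.

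*AMS subject classifications:* 62G07, 62G20, 62N02.

*Key words and phrases:* bivariate density, left truncation, right censoring, short follow-up, minimax risk.

## 1. INTRODUCTION

In a prevalent cohort, a subject enters at age $T$ provided that the lifetime $Y$ has not yet ended, and is followed until death or until a censoring age $C$. A covariate $X$ is recorded at entry. When follow-up is short compared with the range of entry ages, most recorded covariates belong to subjects who are censored.

Gürler (1997) estimated the joint distribution of $(Y,X)$ from truncated data by attaching product-limit weights to the observed pairs, and Gürler and Prewitt (2000) smoothed this estimator to obtain a density estimator. Their Remark 3 extends the construction to left truncated and right censored (LTRC) data, with the weights of Tsai, Jewell and Wang (1987). The variance of this extension was studied by Prewitt and Gürler (1999). Censored subjects receive weight zero, as in Stute (1993), and the remark warns that ignoring their covariates may be costly. We ask when it is costly, and by how much.

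These covariates are known to carry information in other problems. Akritas (1994) used them to estimate a bivariate distribution function under censoring alone. Under truncation, the covariate distribution of survivors changes with age, and this change reflects differences in hazard. The idea has been used in studies of longevity (Yashin *et al.*, 1999) and of length-biased samples (Bergeron, Asgharian and Wolfson, 2008; Chan, 2013). Closest to our setting are Huang and Qin (2013) and Wu *et al.* (2018), who leave the truncation law unspecified and reduce the variance of root-$n$ estimators in the additive hazards and Cox models. The nonparametric theory of Wang, Ying and Xu (2024) and Morenz, Wolock and Carone (2024) lets entry depend on the covariates, and so concerns a larger model than that of Gürler and Prewitt. We know of no earlier determination of what is lost in estimating the joint density.

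We assume no regression model. For a fixed regular design, the estimator of Gürler and Prewitt turns out to have the smallest possible variance to first order. It loses this property when the bandwidth in $y$ becomes comparable to $(\lambda\lambda_C)^{-1/2}$, where $\lambda$ is the conditional hazard of death and $\lambda_C$ is the censoring hazard. With still shorter follow-up, no estimator that ignores the censored subjects' covariates attains the minimax rate. That rate is then attained by an estimator which makes the opposite choice and ignores the covariates of those who died.

Section 2 gives the model, a family of estimators and the minimax rates. Section 3 gives exact constants, and Section 4 contains examples. The longer proofs are in the Appendix.

## 2. PRELIMINARIES AND THE MAIN THEOREM

Let $(Y,X)$ have density $f$ on $[0,2]\times[0,1]^d$, and let $\mathcal F_B$ be the set of such densities with $B^{-1}\le f\le B$. Write $f_Y$, $F_Y$, $S_Y$ and $\lambda_Y$ for the density, distribution function, survival function and hazard of $Y$. Put
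$$S(y,x)=\int_y^2 f(u,x)\,du,\qquad \lambda=f/S,\qquad s=S/S_Y .$$
Thus $\lambda$ is the conditional hazard, and $s(y,\cdot)$ is the covariate density among survivors at age $y$. For a bounded function $g(y,x)$, define
$$\bar g(y)=\int g(y,x)s(y,x)\,dx,\qquad \tilde g(y)=\frac1{S_Y(y)}\int_y^2\!\!\int gf .$$
The hazard $\lambda_Y=\int\lambda s\,dx$ is the arithmetic mean of the conditional hazards. Their harmonic mean is
$$\lambda_*(y)=\Big(\int \frac{s(y,x)}{\lambda(y,x)}\,dx\Big)^{-1}\le\lambda_Y(y).$$

The pair $(T,C)$ takes values in $[0,1]^2$ and is independent of $(Y,X)$. Let $Z=Y\wedge C$ and $\Delta=1\{Y\le C\}$. We observe $n$ independent copies of $(T,Z,\Delta,X)$ conditioned on $T\le Z$. An estimator is called *reduced* if it depends only on the vectors $(T_i,Z_i,\Delta_i,\Delta_iX_i)$.

The *design* $Q$ is the law of $(T,C)$ given $T\le C$, and $Q_C$ is its second marginal. Set
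$$r(y)=Q(T<y\le C),\qquad \alpha=\int S_Y(T)\,dQ .$$
Fix $A\ge4$. For $0<\delta\le1$, the class $\mathcal Q(\delta)$ consists of the designs for which $Q_C$ has a density $q$ on $(0,1)$ and
$$A^{-1}\le q\le A,\qquad A^{-1}\delta\le r(y)\le A\delta\quad(0<y\le1).$$
In this class the mean follow-up has order $\delta$, and the expected number of deaths has order
$$m=n\delta .$$
As an example, take $T$ and $C$ independent, with $P(T\le y)=e^{(y-1)/\delta}$ and $P(C\ge y)=e^{-y/\delta}$ on $[0,1]$. The resulting design $Q_\delta$ has $r=\delta/(1+\delta)$ and $q=1/(1+\delta)$.

Let $R(y)=\#\{i:T_i<y\le Z_i\}$, and let
$$\hat S(y)=1-\hat F(y)=\prod_{Z_i\le y,\ \Delta_i=1}\Big(1-\frac1{R(Z_i)}\Big).$$
The weight of subject $i$ is $p_i=\hat S(Z_i-)/R(Z_i)$ if $\Delta_i=1$, and $p_i=0$ otherwise.

We estimate $\theta_k=\iint kf$, where $k$ is bounded and vanishes for $y>1$. Let $\Psi(y,x)$ vanish for $y\notin(0,1)$ and be continuously differentiable in $y$, with bounded derivative. Integration by parts gives
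$$\theta_k=\iint(k-\Psi)f+\iint(\partial_y\Psi)\,S_Y\,s. \tag{2.1}$$
We use the covariates of the deaths for the first term and those of the censored subjects for the second. Divide $(0,1)$ into intervals $D_j$ of length $w=1/\lceil n^{2/3}\rceil$. Let $\mathcal C_j$ be the set of subjects censored in $D_j$, and let $N_j$ be its size. Define
$$\hat\theta_{k,\Psi}=\sum_i p_i\,(k-\Psi)(Z_i,X_i)+\sum_{j:N_j>0}\frac1{N_j}\sum_{i\in\mathcal C_j}\int_{D_j}\partial_y\Psi(y,X_i)\,\hat S(y)\,dy. \tag{2.2}$$
The choice $\Psi=0$ gives the LTRC estimators of Gürler and Prewitt. The choice $\Psi=k$ uses only the covariates of censored subjects.

Let $q^*(y)$ be the average of $q$ over the interval $D_j$ containing $y$.

**LEMMA 1.** *Let $f\in\mathcal F_B$. Suppose that either*

*(a) $Q\in\mathcal Q(\delta)$ and $y_1=1$; or*

*(b) $Q$ is arbitrary, $\Psi=0$, and $k$ vanishes for $y>y_1$, where $y_1\le1$.*

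*If $\mu=n\inf_{0<y\le y_1}r(y)>0$, then*
$$E(\hat\theta_{k,\Psi}-\theta_k)^2\le\{1+\omega(\mu)\}\frac\alpha n\int_0^{y_1}\!\!\int\Big\{(k-\tilde k-\Psi+\bar\Psi)^2\frac fr+(\partial_y\Psi)^2\frac S{q^*}\Big\}, \tag{2.3}$$
*where the last term is absent in case (b). The function $\omega$ is finite and decreasing, depends only on $A$ and $B$, and tends to zero at infinity.*

*Proof.* Given in the Appendix.

For the lower bounds, let $\rho$ be bounded with $\iint\rho f=0$, and put
$$\gamma(y,x)=\frac1{S(y,x)}\int_y^2\rho(u,x)f(u,x)\,du .$$
Then $\bar\gamma=\tilde\rho$. Conversely, any $\gamma$ that is uniformly Lipschitz in $y$ and has $\gamma(0,\cdot)=0$ arises from
$$\rho=\gamma-\partial_y\gamma/\lambda. \tag{2.4}$$
For $|t|\le\tau$, where $\eta=\tau\|\rho\|_\infty\le1/3$, define
$$f_t=(1+t\rho)f,\qquad dQ^t\propto\{1+t\bar\gamma(T)\}^{-1}dQ. \tag{2.5}$$
Then $1/2\le dQ^t/dQ\le2$ and $|dQ^t/dQ-1|\le3\eta$.

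**LEMMA 2.** *Let $f\in\mathcal F_B$, let $Q$ be any design, and let $\theta(t)=\theta(0)+t\dot\theta$. In the submodel (2.5), every estimator satisfies*
$$\sup_{|t|\le\tau}E_t\{\hat\theta-\theta(t)\}^2\ge\frac{\dot\theta^2}{(1-\eta)^{-4}\,n(I_1+I_2)+\pi^2\tau^{-2}},$$
*where*
$$I_1=\frac1\alpha\iint r\,(\rho-\bar\gamma)^2f,\qquad I_2=\frac1\alpha\iint(\gamma-\bar\gamma)^2S\,dx\,Q_C(dy).$$
*For reduced estimators the inequality holds with $I_2$ omitted.*

*Proof.* Given in the Appendix.

The term $I_2$ is the information in the covariates of censored subjects. It vanishes when $\gamma$ does not depend on $x$, that is, when all conditional hazards are shifted by the same function of age. Only deaths can detect such a shift.

Fix $\beta>0$, $L\ge1$ and $(y_0,x_0)\in(0,1)^{d+1}$, and let $\ell$ be the largest integer less than $\beta$. Let $\Sigma$ consist of the densities $f\ge1/4$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. For a class $\mathcal Q$ of designs, put
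$$\mathcal R(\mathcal Q)=\inf_{\hat f}\ \sup_{f\in\Sigma,\ Q\in\mathcal Q}E\{\hat f-f(y_0,x_0)\}^2 .$$
Define $\mathcal R^{\rm red}(\mathcal Q)$ in the same way, with the infimum taken over reduced estimators. In the rest of this section, the generic constant $c$ and the constants implied by $\asymp$ depend only on $A,\beta,L,d,y_0,x_0$.

**THEOREM 1.** *For all $n\ge1$ and $n^{-1}\le\delta\le1$,*

*(i)* $\ \mathcal R^{\rm red}(\mathcal Q(\delta))\asymp m^{-2\beta/(2\beta+d+1)}$;

*(ii)* $\ \mathcal R(\mathcal Q(\delta))\asymp m^{-2\beta/(2\beta+1)}+\min\{m^{-2\beta/(2\beta+d+1)},\ n^{-2\beta/(2\beta+d+3)}\}$.

*Proof.* Let $K$ be continuously differentiable and supported in $[-1,1]$. Let $\kappa$ be bounded and supported in $[-1,1]^d$. Suppose that both integrate to one, and set
$$k(y,x)=K_b(y)\kappa_h(x),\qquad K_b(y)=\frac1bK\Big(\frac{y-y_0}b\Big),\qquad \kappa_h(x)=\frac1{h^d}\kappa\Big(\frac{x-x_0}h\Big). \tag{2.6}$$
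Let $b_0$ be one quarter of the distance from $(y_0,x_0)$ to the boundary of the unit cube.

For the upper bounds, take $h=b\le b_0$ and kernels whose moments of orders $1,\dots,\ell$ vanish. Then $|\theta_k-f(y_0,x_0)|\le cb^\beta$, $|\tilde k|\le c$ and $|\bar k|\le c|K_b|$. By Lemma 1, the risks of $\hat\theta_{k,0}$ and $\hat\theta_{k,k}$ are at most
$$c\Big(b^{2\beta}+\frac1{mb^{d+1}}\Big)\qquad\text{and}\qquad c\Big(b^{2\beta}+\frac1{mb}+\frac1{nb^{d+3}}\Big).$$
Take $b=b_0m^{-1/(2\beta+d+1)}$ in the first bound and $b=b_0\max\{m^{-1/(2\beta+1)},n^{-1/(2\beta+d+3)}\}$ in the second. The first gives the upper bound in (i), and the smaller of the two gives that in (ii).

For the lower bounds, take $f=1/2$. Choose $\phi\in C_c^\infty(-1,1)$ with $\phi'(0)=1$, and $\psi\in C_c^\infty((-1,1)^d)$ with $\psi(0)=1$ and $\int\psi=0$. With $u=(y-y_0)/b$ and $b\le b_0$, let
$$\rho=-2\phi'(u)\,\psi\Big(\frac{x-x_0}b\Big),\qquad\text{so that}\qquad \gamma=\frac{b\,\phi(u)}{S_Y(y)}\,\psi\Big(\frac{x-x_0}b\Big),\quad \bar\gamma=0 .$$
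Let $\tau$ be a sufficiently small multiple of $b^\beta$. Then $\eta\le1/3$, $f_t\in\Sigma$, $Q^t=Q$ and $f_t(y_0,x_0)=1/2-t$. For any design,
$$I_1\le cb^{d+1}\sup_{|y-y_0|<b}r(y),\qquad I_2\le cb^{d+2}\,Q_C(y_0-b,y_0+b). \tag{2.7}$$
With $Q=Q_\delta$, Lemma 2 gives
$$\mathcal R^{\rm red}\ge\frac c{mb^{d+1}+b^{-2\beta}},\qquad \mathcal R\ge\frac c{mb^{d+1}+nb^{d+3}+b^{-2\beta}} .$$
The choice $b=b_0m^{-1/(2\beta+d+1)}$ proves (i). The choice $b=b_0\min\{m^{-1/(2\beta+d+1)},n^{-1/(2\beta+d+3)}\}$ gives the second term in (ii).

Finally, replace $\psi$ by the constant $1$. Then $\gamma=\bar\gamma$, $I_2=0$ and $I_1\le c\delta b$, while $Q^t\in\mathcal Q(\delta)$ because $A\ge4$. Hence $\mathcal R\ge c/(mb+b^{-2\beta})$, and $b=b_0m^{-1/(2\beta+1)}$ gives the first term in (ii). ∎

As $m\to\infty$, the censored subjects' covariates therefore improve the order of the risk exactly when $m=o(n^{(2\beta+d+1)/(2\beta+d+3)})$. For $m\le n^{(2\beta+1)/(2\beta+d+3)}$, the order does not depend on $d$.

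Heavy censoring alone cannot produce this effect.

**THEOREM 2.** *Let $T=0$ and let $C$ have any law on $[0,1]$, possibly depending on $n$. Put*
$$b_n=\inf\{b\in(0,b_0]:\ n\,P(C\ge y_0-b)\,b^{2\beta+d+1}\ge1\},$$
*with $b_n=b_0$ if the set is empty. Then $\mathcal R(\{Q\})\asymp\mathcal R^{\rm red}(\{Q\})\asymp b_n^{2\beta}$, uniformly in $n$ and in the law of $C$.*

*Proof.* Here $r(y)=P(C\ge y)$ is nonincreasing. For $b$ in the set, use $\hat\theta_{k,0}$ as above, but with $K$ supported in $[-2,-1]$. Lemma 1(b), with $y_1=y_0-b$ and $\mu=nr(y_0-b)\ge1$, bounds its risk by
$$cb^{2\beta}+\frac c{\mu b^{d+1}}\le cb^{2\beta}.$$
If the set is empty, the estimator $0$ suffices.

For $b=b_n/2$, (2.7) gives $n(I_1+I_2)\le cnr(y_0-b)b^{d+1}\le cb^{-2\beta}$. Lemma 2 then gives the lower bound. ∎

## 3. EXACT VARIANCE BOUNDS

All the estimators (2.2) with a given kernel have the same target $\theta_k$, and hence the same smoothing bias. We now find how accurately this target can be estimated by any method.

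Fix $f_0\in\mathcal F_B$, designs $Q_n\in\mathcal Q(\delta_n)$ and numbers $\varepsilon_n\to0$. Let
$$\mathcal N_n=\{(f,Q):\ |f/f_0-1|\le\varepsilon_n,\ \ |dQ/dQ_n-1|\le\varepsilon_n\},\qquad \mathcal M_n=\inf_{\hat\theta}\sup_{\mathcal N_n}E(\hat\theta-\theta_k)^2 .$$
Let $\mathcal M_n^{\rm red}$ be the corresponding risk for reduced estimators. The formulas in Theorems 3 and 4 are evaluated at $(f_0,Q_n)$, and $\|\cdot\|$ is the $L^2$ norm.

For the kernel (2.6), with no moment conditions required, write $\hat K(z)=\int e^{izu}K(u)\,du$ and define
$$e(\xi)=\frac1{2\pi}\int\frac{z^2}{z^2+\xi^2}|\hat K(z)|^2dz,\qquad \xi_n=b\{\lambda(y_0,x_0)\lambda_C(y_0)\}^{1/2},$$
where $\lambda_C=q/r$ is the censoring hazard. The function $e$ is continuous and strictly decreasing, with $e(0)=\|K\|^2$ and $\xi^2e(\xi)\to\|K'\|^2$ as $\xi\to\infty$. Put
$$V_n=\frac{\alpha}{nr(y_0)b}\cdot\frac{f(y_0,x_0)\|\kappa\|^2}{h^d}\,\|K\|^2,$$
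$$V_n^*=\frac{\alpha}{nr(y_0)b}\Big\{\frac{f(y_0,x_0)\|\kappa\|^2}{h^d}\,e(\xi_n)+\frac{S(y_0,x_0)^2\lambda_*(y_0)}{S_Y(y_0)}\|K\|^2\Big\}.$$
Here $V_n$ is the usual asymptotic variance of the product-limit kernel estimator.

**THEOREM 3.** *Let $k$ be given by (2.6), with $b,h\to0$. Suppose that $f_0$ is continuous, and that the functions $r/\delta_n$ and $q$ belonging to the designs $Q_n$ are equicontinuous at $y_0$.*

*(i) If $V_n=o(\varepsilon_n^2)$, then $\mathcal M_n^{\rm red}\sim V_n$, and $\hat\theta_{k,0}$ attains this risk.*

*(ii) If $V_n^*=o(\varepsilon_n^2)$, then $\mathcal M_n\sim V_n^*$.*

*Proof.* Given in the Appendix.

Under these conditions, the estimator of Gürler and Prewitt is asymptotically efficient for $\theta_k$ if and only if $\xi_n\to0$. In particular, it is efficient when the design is fixed.

The next theorem treats fixed $k$. It covers the joint distribution function, for which $k=1\{y\le y_0,\ x\le x_0\}$.

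**THEOREM 4.** *Let $k$ be fixed and bounded, with $k=0$ for $y>1$. If $\delta_n\to0$ and $m\varepsilon_n^2\to\infty$, then $\mathcal M_n^{\rm red}=U_n+o(1/m)$ and $\mathcal M_n=U_n^*+o(1/m)$, where*
$$U_n=\frac\alpha n\int_0^1\!\!\int(k-\tilde k)^2\frac fr,\qquad U_n^*=\frac\alpha n\int_0^1(\bar k-\tilde k)^2\,\frac{\lambda_*S_Y}r\,dy .$$
*In particular, for estimating $F_Y(y_0)$,*
$$U_n=S_Y(y_0)^2\int_0^{y_0}\frac{\lambda_Y(y)}{ER(y)}\,dy,\qquad U_n^*=S_Y(y_0)^2\int_0^{y_0}\frac{\lambda_*(y)}{ER(y)}\,dy. \tag{3.1}$$

*Proof.* Given in the Appendix.

The first expression in (3.1) is Greenwood's variance. The second is strictly smaller unless $\lambda(y,\cdot)$ is almost everywhere constant for almost every $y\le y_0$.

*Remarks.* (1) *Independence of $T$ and $C$:* Gürler and Prewitt take $T$ and $C$ to be independent. The design $Q_\delta$ is of this kind, and (2.5) alters only the law of $T$. Theorem 1 thus holds in their model. So do Theorems 3 and 4, when $Q_n$ belongs to it.

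(2) *Assumptions on the design:* The gain relies on the independence of $(T,C)$ from $X$ as well as from $Y$, since a covariate trend in recruitment would be mistaken for selection by mortality. The lower bounds in Theorems 1, 3 and 4 treat the design as unknown and impose no smoothness on its perturbations.

(3) *Tuning:* The bandwidths in Theorem 1 depend on $\beta$ and $\delta$, and those in Theorem 2 depend on $\beta$ and the censoring law. In Theorems 3 and 4, $\Psi$ depends on the centre of $\mathcal N_n$. We do not treat data-driven choices. The constant in Theorem 3 concerns the smoothed density, and is not a sharp minimax constant over $\Sigma$.

## 4. EXAMPLES

Table 1 gives the orders in Theorem 1 for a bivariate density with $\beta=2$. In the middle range, longer follow-up produces more deaths but does not improve the order of the minimax risk.

**TABLE 1.** Order of the minimax mean squared error for $d=1$, $\beta=2$.

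| Number of deaths | Reduced estimators | All estimators |
|---|---|---|
| $n^{3/4}\le m\le n$ | $m^{-2/3}$ | $m^{-2/3}$ |
| $n^{5/8}\le m\le n^{3/4}$ | $m^{-2/3}$ | $n^{-1/2}$ |
| $1\le m\le n^{5/8}$ | $m^{-2/3}$ | $m^{-4/5}$ |

Gürler and Prewitt use the kernel $K(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, which has $\|K\|^2=5/7$ and $\|K'\|^2=15/7$. Jensen's inequality gives $e(\xi)/\|K\|^2\le3/(3+\xi^2)$. Thus the asymptotic variance can be at least halved once $\xi_n\ge\sqrt3$.

To illustrate (3.1), let $X$ be uniform on $[0,1]$. Up to age $1$, let the conditional hazard be $a_1$ for $x\le1/2$ and $a_2$ for $x>1/2$. For each $x$, spread the remaining mass uniformly over $(1,2]$. Under $Q_\delta$,
$$\frac{U_n^*}{U_n}=\frac{S_Y(y_0)}{1-S_Y(y_0)}\int_0^{y_0}\frac{2\,dy}{e^{-a_1y}/a_1+e^{-a_2y}/a_2}.$$
As $y_0\to0$, this ratio tends to $4a_1a_2/(a_1+a_2)^2$, which is $0.64$ for a hazard ratio of $4$ and about $0.33$ for a ratio of $10$. For fixed $y_0$ and $a_2$, it tends to zero with $a_1$. The efficiency of the product-limit estimator can therefore be arbitrarily low, even for the marginal distribution.

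## 5. APPENDIX

*Proof of Lemma 1.* In this proof $c$ depends only on $A$ and $B$, and $\omega$ denotes varying functions of $\mu$ of the stated kind. On $[0,1]$ we have $S_Y\ge1/B$, and $\log S_Y$ and $\log s$ are Lipschitz in $y$ with constant $c$. Also $1/B\le\alpha\le1$ and $n\ge\mu$.

*Step 1: product-limit integrals.* Let $N(y)$ count the observed deaths up to age $y$. In the filtration that omits the covariates, $M=N-\int R\lambda_Y\,dy$ is a martingale with predictable variation $\int R\lambda_Y\,dy$ (Andersen *et al.*, 1993, Chapter III). Put $J=1\{R>0\}$, with $0/0=0$. The variable $R(y)$ is binomial with mean $\nu=nrS_Y/\alpha\ge\mu/B$ on $(0,y_1]$.

Let $\chi(y)$ be bounded and vanish for $y>y_1$. Then $\tilde\chi'=-\lambda_Y(\chi-\tilde\chi)$. Applying the product rule to $\int_0^y\chi\,d\hat F+\hat S(y)\tilde\chi(y)$ gives
$$\int\chi\,d(\hat F-F_Y)=\int_0^{y_1}\hat S(y-)(\chi-\tilde\chi)\Big\{\frac JR\,dM-(1-J)\lambda_Y\,dy\Big\}.$$
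With $v(y)=E\{\hat S(y-)^2J/R\}$, the root mean square of this expression is at most
$$\Big\{\int(\chi-\tilde\chi)^2v\lambda_Y\Big\}^{1/2}+\Big\{\int(\chi-\tilde\chi)^2\lambda_Y^2e^{-\nu}\Big\}^{1/2}. \tag{5.1}$$

A binomial variable with mean $\nu$ satisfies $E(R+1)^{-1}\le\nu^{-1}$ and $E\{(R+1)(R+2)\}^{-1}\le\nu^{-2}$. Moreover,
$$\frac JR\le\frac2{R+1},\qquad \frac JR\le\frac1{R+1}+\frac3{(R+1)(R+2)},\qquad \frac J{R^2}\le\frac6{(R+1)(R+2)} .$$
The first inequality gives $v\le2/\nu$. Taking indicators for $\chi$ in (5.1), we get $E\{\hat S(y)-S_Y(y)\}^2\le c/\mu$, and likewise for $\hat S(y-)$. Since $\hat S^2\le S_Y^2+2|\hat S-S_Y|$, the other two inequalities and the Cauchy–Schwarz inequality give
$$v\le S_Y^2(\nu^{-1}+3\nu^{-2})+c\mu^{-1/2}\nu^{-1}\le(1+\omega)S_Y^2/\nu. \tag{5.2}$$
Now $e^{-\nu}\le2\nu^{-2}$ and $\lambda_YS_Y^2/\nu=\alpha f_Y/(nr)$. Hence
$$E\Big\{\int\chi\,d(\hat F-F_Y)\Big\}^2\le(1+\omega)\frac\alpha n\int_0^{y_1}(\chi-\tilde\chi)^2\frac{f_Y}r. \tag{5.3}$$

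*Step 2: conditional variance.* Condition on all the $(T_i,Z_i,\Delta_i)$. The $X_i$ are then independent, with density $f(Z_i,\cdot)/f_Y(Z_i)$ if $\Delta_i=1$ and $s(Z_i,\cdot)$ if $\Delta_i=0$. Let $\chi_1(y)$ and $\sigma^2(y)$ be the mean and variance of $(k-\Psi)(y,X)$ given $Y=y$. By (5.2), the expected conditional variance of the first sum in (2.2) is
$$E\sum_ip_i^2\sigma^2(Z_i)=\int\sigma^2v\lambda_Y\le(1+\omega)\frac\alpha n\int_0^{y_1}\sigma^2\frac{f_Y}r. \tag{5.4}$$

The second sum is present only in case (a). By the Cauchy–Schwarz inequality on each $D_j$, its conditional variance is at most
$$(1+cw)\sum_{j:N_j>0}\frac w{N_j}\int_{D_j}\hat S(y)^2\int(\partial_y\Psi)^2s\,dx\,dy .$$
Each $N_j$ is binomial, and for $y\in D_j$,
$$EN_j\ge(1+cw)^{-1}\,nwq^*(y)S_Y(y)/\alpha\ge cn^{1/3}.$$
The argument for (5.2) applies with $N_j$ in place of $R$. The expected conditional variance is therefore at most
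$$(1+\omega)\frac\alpha n\iint(\partial_y\Psi)^2\frac S{q^*}. \tag{5.5}$$

*Step 3: conditional mean.* Put $a(y)=\int(\partial_y\Psi)s\,dx$. The conditional mean of (2.2) is $\int\chi_1\,d\hat F+\int a\hat S\,dy+E_n$, where
$$|E_n|\le c\big(w+1\{\min_jN_j=0\}\big)\iint|\partial_y\Psi| .$$
In case (b), $E_n=0$. In case (a), $P(\min_jN_j=0)\le w^{-1}e^{-cn^{1/3}}$, so the mean square of $E_n$ is at most $cn^{-4/3}\iint(\partial_y\Psi)^2$. This is at most $cn^{-1/3}$ times (5.5), and by Minkowski's inequality its contribution is absorbed in $\omega$.

Let $\chi_2(y)=-\int_y^1a$ and $\chi=\chi_1+\chi_2$. By (2.1) and Fubini's theorem,
$$\int\chi_1\,d\hat F+\int a\hat S\,dy-\theta_k=\int\chi\,d(\hat F-F_Y).$$
Two integrations by parts give
$$\chi_2-\tilde\chi_2=-\frac1{S_Y(y)}\int_y^1aS_Y=\bar\Psi-\tilde\Psi .$$
Since $\tilde\chi_1=\tilde k-\tilde\Psi$, we have $\chi-\tilde\chi=\chi_1-\tilde k+\bar\Psi$. Consequently,
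$$\{\sigma^2+(\chi-\tilde\chi)^2\}f_Y=\int(k-\tilde k-\Psi+\bar\Psi)^2f\,dx .$$
Adding (5.3), (5.4) and (5.5) proves (2.3). ∎

*Proof of Lemma 2.* Reveal every $C_i$, which can only help the estimator. Under $f_t$, the functions $S$ and $S_Y$ become $(1+t\gamma)S$ and $(1+t\bar\gamma)S_Y$. By (2.5), the sampled pair $(T,C)$ has law $\alpha^{-1}S_Y(T)\,dQ$ for every $t$. The likelihood ratio of one observation is therefore
$$\frac{1+t\rho^*}{1+t\bar\gamma(T)},\qquad \rho^*=\Delta\rho(Y,X)+(1-\Delta)\gamma(C,X).$$
Since $|\gamma|\le\|\rho\|_\infty$, the Fisher information satisfies
$$I(t)=E_0\frac{\{\rho^*-\bar\gamma(T)\}^2}{(1+t\rho^*)\{1+t\bar\gamma(T)\}^3}\le(1-\eta)^{-4}E_0\{\rho^*-\bar\gamma(T)\}^2 .$$

We evaluate the last expectation by the hazard calculation of Efron and Johnstone (1990). We have $E_0(\rho^*\mid T,C)=\bar\gamma(T)$ and $(S_Y\bar\gamma^2)'=\int(\bar\gamma^2-2\bar\gamma\rho)f\,dx$. Hence
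$$\begin{aligned}S_Y(T)\operatorname{Var}_0(\rho^*\mid T,C)&=\int_T^C\!\!\int\rho^2f+\int(\gamma^2S)(C,x)\,dx-(S_Y\bar\gamma^2)(T)\\&=\int_T^C\!\!\int(\rho-\bar\gamma)^2f+\int\{(\gamma-\bar\gamma)^2S\}(C,x)\,dx .\end{aligned}$$
Integration against $\alpha^{-1}Q$ gives $I_1+I_2$. For reduced data, $\bar\gamma(C)$ replaces $\gamma(C,X)$ in $\rho^*$, and the last integral disappears.

The van Trees inequality (Gill and Levit, 1995), with prior density $\tau^{-1}\cos^2(\pi t/2\tau)$, bounds the Bayes risk below by $\dot\theta^2/\{n\sup_tI(t)+\pi^2\tau^{-2}\}$. This proves the lemma. ∎

*Proof of Theorem 3.* By passing to subsequences, we may assume that $\xi_n\to\xi\in[0,\infty]$. Write $u=(y-y_0)/b$ and
$$G_n=\frac{\alpha f(y_0,x_0)\|\kappa\|^2}{nr(y_0)bh^d},\qquad H_n=\frac{\alpha S(y_0,x_0)^2\lambda_*(y_0)}{nr(y_0)b\,S_Y(y_0)} .$$
Then $V_n=G_n\|K\|^2$, $V_n^*=G_ne(\xi_n)+H_n\|K\|^2$ and $H_n\asymp(mb)^{-1}=o(G_n)$. The hypothesis of either part implies $m\to\infty$.

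*Upper bounds.* Lemma 1 applies on $\mathcal N_n$, with $A$ and $B$ doubled. Uniformly on $\mathcal N_n$ and for $|y-y_0|=O(b)$, the quantities $\alpha,r,q^*,f,S,s$ equal $1+o(1)$ times their values at $y_0$ under $(f_0,Q_n)$, with $q$ in place of $q^*$. The bounded function $\tilde k$ contributes a squared norm $O(1/m)=o(H_n)$ to (2.3), and may be dropped. Taking $\Psi=0$ now gives the upper bound in (i), and that in (ii) when $\xi=0$.

If $0<\xi<\infty$, take $\Psi=b^{-1}\Phi(u)\kappa_h(x)$ with $\Phi\in C_c^\infty(\mathbb R)$. The function $\bar\Psi$ contributes a squared norm $O(H_n)$, so the risk is at most
$$G_n\{\|K-\Phi\|^2+\xi^{-2}\|\Phi'\|^2+o(1)\}.$$
By Plancherel's theorem, the infimum over $\Phi$ of the first two terms in braces is $e(\xi)$. It is approached by approximating, in the Sobolev space $H^1$, the function with transform $\xi^2\hat K(z)/(z^2+\xi^2)$.

If $\xi=\infty$, take
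$$\Psi=K_b(y)\{\kappa_h(x)-\zeta(x)\},\qquad \zeta(x)=\frac{s(y_0,x_0)\lambda_*(y_0)}{\lambda(y_0,x)},$$
with $\zeta$ computed at $f_0$. This weights deaths by inverse hazards, as Huffer and McKeague (1991) do in Aalen's additive model. Since $\int\zeta(x)s(y_0,x)\,dx=s(y_0,x_0)$, we have $k-\Psi+\bar\Psi=K_b\{\zeta+o(1)\}$. The first term of (2.3) is then asymptotic to $H_n\|K\|^2$. The second is asymptotic to $G_n\xi_n^{-2}\|K'\|^2\sim G_ne(\xi_n)$.

*Lower bounds.* Choose $\phi_1,\phi_2\in C_c^\infty(\mathbb R)$ with $\langle K,\phi_j'\rangle\ne0$. Put
$$\gamma_1=b\,\phi_1(u)\,\kappa\Big(\frac{x-x_0}h\Big),\qquad \gamma_2=b\,\phi_2(u),$$
and define $\rho_j$ by (2.4). The $\rho_j$ are uniformly bounded, $\bar\gamma_1=O(bh^d)$, and $\bar\gamma_2=\gamma_2$. The derivatives $\dot\theta_j=\iint k\rho_jf$ satisfy
$$\dot\theta_1\to-S(y_0,x_0)\|\kappa\|^2\langle K,\phi_1'\rangle,\qquad \dot\theta_2\to-S(y_0,x_0)\langle K,\phi_2'\rangle .$$
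For the quadratic form $\mathcal I(\gamma)=n(I_1+I_2)$, a change of variables gives
$$\mathcal I(\gamma_1)\sim\frac{nr(y_0)bh^d}\alpha\,\frac{S(y_0,x_0)^2}{f(y_0,x_0)}\,\|\kappa\|^2\big(\|\phi_1'\|^2+\xi_n^2\|\phi_1\|^2\big),$$
$$\mathcal I(\gamma_2)\sim\frac{nr(y_0)b}\alpha\,\frac{S_Y(y_0)}{\lambda_*(y_0)}\,\|\phi_2'\|^2 .$$
The term containing $\xi_n^2$ comes from $I_2$. The cross term between $\gamma_1$ and $\gamma_2$ comes only from $I_1$, and is $O(mbh^d)=o(\{\mathcal I(\gamma_1)\mathcal I(\gamma_2)\}^{1/2})$.

Take $\gamma=\sum_j\dot\theta_j\gamma_j/\mathcal I(\gamma_j)$. Then $\dot\theta=W_n$, $\mathcal I(\gamma)\sim W_n$ and $\|\rho\|_\infty=O(W_n)$, where
$$W_n=\sum_j\frac{\dot\theta_j^2}{\mathcal I(\gamma_j)}\sim G_n\frac{\langle K,\phi_1'\rangle^2}{\|\phi_1'\|^2+\xi_n^2\|\phi_1\|^2}+H_n\frac{\langle K,\phi_2'\rangle^2}{\|\phi_2'\|^2}. \tag{5.6}$$
Since $e(\xi)\asymp(1+\xi^2)^{-1}$, we have $W_n\asymp V_n^*$. Choose $\tau=\varepsilon_n/(3\|\rho\|_\infty)$. The submodel (2.5) then lies in $\mathcal N_n$, and $\tau^{-2}=O(W_n^2/\varepsilon_n^2)=o(W_n)$. Lemma 2 gives $\mathcal M_n\ge(1-o(1))W_n$.

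It remains to choose $\phi_1$ and $\phi_2$. Derivatives of test functions are dense in $L^2(\mathbb R)$, so the second quotient in (5.6) has supremum $\|K\|^2$. The same argument handles the first quotient when $\xi=0$. For $0<\xi<\infty$, its limit has supremum $e(\xi)$, by Plancherel's theorem, the Cauchy–Schwarz inequality and the density of test functions in $H^1$. For $\xi=\infty$, it is asymptotic to $\xi_n^{-2}\langle K',\phi_1\rangle^2/\|\phi_1\|^2$, and we let $\phi_1$ approach $K'$ in $L^2$. This proves (ii).

For (i), use $\gamma_1$ alone and omit $I_2$. The same argument applies with $W_n\sim G_n\langle K,\phi_1'\rangle^2/\|\phi_1'\|^2$. ∎

*Proof of Theorem 4.* Both $U_n$ and $U_n^*$ are $O(1/m)$. For fixed $\Psi$, the first term of (2.3) varies by $o(1/m)$ over $\mathcal N_n$, and the second is $O(1/n)=o(1/m)$. Taking $\Psi=0$ gives $\mathcal M_n^{\rm red}\le U_n+o(1/m)$.

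On $0<y<1$, put
$$\Psi_0=k-\tilde k-(\bar k-\tilde k)\lambda_*/\lambda .$$
Then $\bar\Psi_0=0$, and the first term of (2.3) at $\Psi_0$ equals $U_n^*$. Approximating $\Psi_0$ in $L^2$ by smooth functions supported in $0<y<1$ gives $\mathcal M_n\le U_n^*+o(1/m)$.

For the lower bounds, let $g$ be bounded and vanish for $y>1$. Put
$$\Gamma(y)=-\int_0^y\!\!\int\frac{gf}{S_Y},\qquad \rho=g+\Gamma .$$
We have $(S_Y\Gamma)'=-\int\rho f\,dx$, and $S_Y\Gamma$ vanishes at $0$ and $2$. Thus $\iint\rho f=0$ and $\bar\gamma=\Gamma$. Integration by parts yields
$$\dot\theta=\iint k\rho f=\iint(k-\tilde k)gf,\qquad I_1=\frac1\alpha\iint rg^2f .$$

For reduced estimators, take $g=\delta_n(k-\tilde k)/r$ and write $U=U_n$. For arbitrary estimators, take $g=\delta_n(\bar k-\tilde k)\lambda_*/(r\lambda)$ and write $U=U_n^*$. In the second case $g=-\Gamma'/\lambda$, so (2.4) shows that $\gamma=\Gamma$ and $I_2=0$.

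In both cases $\dot\theta=mU/\alpha$, $nI_1=m^2U/\alpha^2$, and $\rho$ is uniformly bounded. Let $\tau$ be a small multiple of $\varepsilon_n$, so that the submodel lies in $\mathcal N_n$ and $\tau^{-2}=o(m)$. Lemma 2 bounds the risk below by
$$\frac{U^2}{U+o(1/m)}\ge U-o(1/m).$$

Finally, for $k=1\{y\le y_0\}$ we have $k-\tilde k=\bar k-\tilde k=1\{y\le y_0\}S_Y(y_0)/S_Y(y)$. Together with $ER=nrS_Y/\alpha$, this gives (3.1). ∎
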